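# A short proof of diagonalizability and well-posedness for discretized linear-quadratic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the main result of Heinkenschloss and Kroeger on the parallel-in-time solution of time-invariant linear-quadratic optimal control problems with $n_y$ states, discretized by $n_t$ equal steps of the $\theta$-scheme. The result says that the Fourier transform splits the time periodic optimality system into $n_t$ systems of size $2n_y\times 2n_y$, and that these are invertible if the state equation is asymptotically stable and, for $\theta<1/2$, a step size bound holds. The proof uses the fact that time stepping commutes with time averaging. A one-line identity then reduces invertibility of the optimality system to that of the discretized state equation. The same argument covers, under the original hypotheses, the initial value problem and its periodic preconditioner, which previously had separate proofs. It also gives a necessary and sufficient condition for invertibility in the periodic case.

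**Mathematics Subject Classification.** 49M41, 65F08, 65Y05.

**Keywords and phrases:** Optimal control, parallel-in-time, diagonalization, well-posedness.

## 1. Introduction

This paper simplifies the theory behind the diagonalization method of Heinkenschloss and Kroeger [1]. Throughout, we assume that

$$
\begin{aligned}
&M,A,Q\in\mathbb R^{n_y\times n_y},\quad B\in\mathbb R^{n_y\times n_u},\quad R\in\mathbb R^{n_u\times n_u},\quad M\text{ is invertible},\\
&Q\text{ is symmetric positive semidefinite, and }R\text{ is symmetric positive definite.}
\end{aligned}\tag{1.1}
$$

For square integrable $c,d,f$, the problem of interest is

$$
\min\int_0^T \tfrac12y^TQy+c^Ty+\tfrac12u^TRu+d^Tu\;\mathrm dt
\quad\text{s.t.}\quad My'+Ay+Bu=f,
$$

with either $y(0)=y(T)$ or $y(0)=y_0$. After elimination of the control, its optimality system is

$$
My'+Ay-BR^{-1}B^Tp=f+BR^{-1}d,\qquad -M^Tp'+A^Tp+Qy=-c,\tag{1.2}
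$$

with $p(0)=p(T)$ or $p(T)=0$, respectively. We study the matrices that result when (1.2) is discretized by the $\theta$-scheme, $\theta\in[0,1]$, with step size $\delta t=T/n_t$.

The main result of [1] is that the periodic matrix decouples into $n_t$ blocks, which are invertible under a stability assumption. It is spread over Theorems 2.3, 2.6 and 2.8 of that paper, and it is Theorem 2.1 below. Its companions for the initial value problem, [1], Theorems 3.2, 3.4, 3.5, A.1 and A.2, are Theorems 3.1 and 3.2 below. We prove all of these at their original strength and use no result of [1].

The proofs in [1] are the only earlier ones we know at this level of generality. They establish invertibility three times. The periodic system is treated by a case analysis and a $3\times3$ saddle point reformulation, the initial value system by summation by parts, and the preconditioner by a second case analysis and saddle point reformulation. Our contribution is to replace all three by Lemma 2.3. The three matrices and all their Fourier blocks have the same form $\mathbf K(S,X)$, where $S$ is a time shift and $X$ is a time average, and the lemma needs only $SX=XS$.

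The ingredients have a history. Diagonalization for parabolic optimal control is due to Wu and Zhou [2]. Coupled $2n_y\times2n_y$ Fourier blocks also appear in [3], Section 2.5, for the backward Euler method with full control and observation. Counting unit eigenvalues through a low rank perturbation follows [1, 2, 4]. For $X=I$, Lemma 2.3 is a known property of nonnegative Hamiltonian matrices; see [5] and [6], Proposition 4.5. Our proof adapts that energy argument, using the averaged test vectors from the proof of [1], Theorem 3.2. Leveque and Pearson [7], Section 3.2, use commutation implicitly when they symmetrize a Crank–Nicolson optimality system with invertible averaging matrices; see also [8]. In our setting $X$ can be singular, and we never invert it.

Section 2 treats the periodic problem and contains the only two lemmas of the paper. Section 3 applies them to the initial value problem and its preconditioner. Section 4 derives the exact invertibility criterion.

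## 2. Periodic problem

We first write the discretized system in terms of a shift and state the main theorem. The proof follows in Sections 2.2 and 2.3.

### 2.1. Discretized optimality system

Let $N\in\mathbb R^{n_t\times n_t}$ have ones on the first subdiagonal and zeros elsewhere. Let $Z=N+e_1e_{n_t}^T$ be the cyclic shift, and put $C_\theta=\theta I+(1-\theta)Z$. The matrix of the periodic system, [1], equations (2.7) and (2.9), is

$$
\mathbf K_{\rm per}=\begin{pmatrix}
(I-Z)\otimes M+\delta t\,C_\theta\otimes A&-\delta t\,C_\theta\otimes BR^{-1}B^T\\
\delta t\,C_\theta^T\otimes Q&(I-Z)^T\otimes M^T+\delta t\,C_\theta^T\otimes A^T
\end{pmatrix}.
$$

Abbreviate

$$
E=M+\theta\,\delta t\,A,\qquad F=M-(1-\theta)\,\delta t\,A,\qquad G=\delta t\,BR^{-1}B^T,\qquad H=\delta t\,Q.
$$

By (1.1), $G$ and $H$ are symmetric positive semidefinite. For $S,X\in\mathbb C^{m\times m}$ of any size $m\ge1$, define

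$$
L(S)=I_m\otimes E-S\otimes F,\qquad
\mathbf K(S,X)=\begin{pmatrix}L(S)&-X^*\otimes G\\ X\otimes H&L(S)^*\end{pmatrix},\tag{2.1}
$$

where $^*$ is the conjugate transpose. Then $\mathbf K_{\rm per}=\mathbf K(Z,C_\theta^T)$.

For $k=1,\dots,n_t$, let

$$
z_k=e^{-2\pi i(k-1)/n_t},\qquad d_{\theta,k}=\theta+(1-\theta)z_k.
$$

Let $V$ be the unitary Fourier matrix, $V_{kj}=z_k^{\,j-1}/\sqrt{n_t}$, and let $I_y$ be the $n_y\times n_y$ identity. Define the unitary matrix

$$
\mathbf U=\Pi\operatorname{diag}(V\otimes I_y,\,V\otimes I_y),
$$

where the permutation $\Pi$ reorders $(y_1,\dots,y_{n_t},p_1,\dots,p_{n_t})$ as $(y_1,p_1,\dots,y_{n_t},p_{n_t})$.

The stability assumption of [1] is that every eigenvalue $\lambda$ of $M^{-1}A$ satisfies

$$
\operatorname{Re}\lambda>0\qquad\text{and, if }\theta<1/2,\qquad
\delta t<\frac{2\operatorname{Re}\lambda}{(1-2\theta)|\lambda|^2}.\tag{2.2}
$$

**Theorem 2.1.** *Let (1.1) hold.*

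*(a) We have $\mathbf U\mathbf K_{\rm per}\mathbf U^*=\operatorname{diag}(K_1,\dots,K_{n_t})$, where*

$$
K_k=\mathbf K(z_k,\overline d_{\theta,k})=\begin{pmatrix}
(1-z_k)M+\delta t\,d_{\theta,k}A&-\delta t\,d_{\theta,k}BR^{-1}B^T\\
\delta t\,\overline d_{\theta,k}Q&(1-\overline z_k)M^T+\delta t\,\overline d_{\theta,k}A^T
\end{pmatrix}.
$$

*(b) If (2.2) holds, then all $K_k$, and hence $\mathbf K_{\rm per}$, are invertible.*

### 2.2. Diagonalization of the optimality system

It suffices to diagonalize the shift.

**Lemma 2.2.** *For every polynomial $q$, the matrix $\mathbf U\,\mathbf K(Z,q(Z))\,\mathbf U^*$ is block diagonal with blocks $\mathbf K(z_k,q(z_k))$, $k=1,\dots,n_t$.*

*Proof.* Let $\Omega=\operatorname{diag}(z_1,\dots,z_{n_t})$. Since $z_k^{n_t}=1$, both $VZ$ and $\Omega V$ have entries $z_k^{\,j}/\sqrt{n_t}$, so $VZV^*=\Omega$. Conjugating each of the four blocks of $\mathbf K(Z,q(Z))$ by $V\otimes I_y$ therefore gives $\mathbf K(\Omega,q(\Omega))$. Both arguments are now diagonal, and $\Pi$ collects the entries that belong to the same $k$. $\square$

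*Proof of Theorem 2.1(a).* Take $q(z)=\theta+(1-\theta)z^{n_t-1}$. Then $q(Z)=C_\theta^T$ and $q(z_k)=\overline d_{\theta,k}$. $\square$

### 2.3. Invertibility of the optimality system

The next lemma shows that the state and the adjoint decouple on the null space.

**Lemma 2.3.** *Let (1.1) hold and let $SX=XS$. If $\mathbf K(S,X)\binom YP=0$, then $L(S)Y=0$ and $L(S)^*P=0$. In particular, $\mathbf K(S,X)$ is invertible if $L(S)$ is invertible.*

*Proof.* The matrices $L=L(S)$ and $W=X\otimes I_y$ commute. With $v=WY$ and $w=W^*P$, the two block equations read

$$
LY=(I\otimes G)w,\qquad L^*P=-(I\otimes H)v.
$$

Hence

$$
0\le w^*(I\otimes G)w=P^*WLY=P^*LWY=-v^*(I\otimes H)v\le0.\tag{2.3}
$$

Both quadratic forms vanish. Since their matrices are positive semidefinite, $(I\otimes G)w=0$ and $(I\otimes H)v=0$. Thus $LY=0$ and $L^*P=0$. $\square$

*Proof of Theorem 2.1(b).* Scalars commute, so by Lemma 2.3 it suffices to show that $L(z_k)=E-z_kF$ is invertible. The eigenvalues of $M^{-1}L(z_k)$ are

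$$
(1+\theta\,\delta t\,\lambda)-z_k\big(1-(1-\theta)\,\delta t\,\lambda\big),
$$

where $\lambda$ ranges over the eigenvalues of $M^{-1}A$. They are nonzero because $|z_k|=1$ and, by (2.2),

$$
|1+\theta\,\delta t\,\lambda|^2-|1-(1-\theta)\,\delta t\,\lambda|^2
=\delta t\big(2\operatorname{Re}\lambda+(2\theta-1)\,\delta t\,|\lambda|^2\big)>0.\tag{2.4}
$$

$\square$

### 2.4. Comparison with the previous proof

Part (a) is the Fourier argument of [1], applied to one shift in place of six block matrices. Identity (2.4) is the classical stability computation for the $\theta$-scheme, and [1] uses it too.

The simplification lies in the passage from $K_k$ to $L(z_k)$. The proof of [1], Theorem 2.8, rescales $K_k$ to a Hermitian matrix, reintroduces the control to obtain a $3\times3$ saddle point system, and then eliminates state and adjoint to reach a positive definite system. The rescaling divides by $d_{\theta,k}$, which vanishes for one $k$ if $\theta=1/2$ and $n_t$ is even. That case is treated separately, and so is $z_k=1$. Identity (2.3) replaces all three reformulations, and the resulting proof treats every $k$ alike.

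## 3. Initial value problem

The results for the initial value problem follow from the same two lemmas with other choices of $S$ and $X$. Let $r(z)=1-\theta+\theta z$.

### 3.1. Discretized optimality system

The unknowns are now $Y=(y_1,\dots,y_{n_t})$ and $P=(p_0,\dots,p_{n_t-1})$. With $T_\theta=\theta I+(1-\theta)N$, the system matrix, [1], equations (3.4) and (3.6), is

$$
\mathbf K_{\rm init}=\begin{pmatrix}
(I-N)\otimes M+\delta t\,T_\theta\otimes A&-\delta t\,r(N)^T\otimes BR^{-1}B^T\\
\delta t\,r(N)\otimes Q&(I-N)^T\otimes M^T+\delta t\,T_\theta^T\otimes A^T
\end{pmatrix}
=\mathbf K(N,r(N)).
$$

**Theorem 3.1.** *Under (1.1), invertibility of $M+\theta\,\delta t\,A$ implies invertibility of $\mathbf K_{\rm init}$.*

*Proof.* The matrix $L(N)$ is block triangular with diagonal blocks $E=M+\theta\,\delta t\,A$, and $N$ commutes with $r(N)$. Apply Lemma 2.3. $\square$

### 3.2. Periodic preconditioner

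Replacing $N$ by $Z$ gives the preconditioner of [1], equation (3.20),

$$
\widetilde{\mathbf K}_{\rm per}=\mathbf K(Z,r(Z)).
$$

**Theorem 3.2.** *Let (1.1) hold.*

*(a) The matrix $\mathbf U\widetilde{\mathbf K}_{\rm per}\mathbf U^*$ is block diagonal with blocks $\mathbf K(z_k,r(z_k))$, $k=1,\dots,n_t$.*

*(b) If (2.2) holds, then these blocks, and hence $\widetilde{\mathbf K}_{\rm per}$, are invertible.*

*(c) Whenever $\widetilde{\mathbf K}_{\rm per}$ is invertible, $\widetilde{\mathbf K}_{\rm per}^{-1}\mathbf K_{\rm init}$ is the identity on a subspace of dimension $2n_y(n_t-1)$. Thus at most $2n_y$ of its eigenvalues, counted with multiplicity, differ from one.*

*Proof.* Part (a) is Lemma 2.2 with $q=r$. Part (b) follows from Lemma 2.3, since $L(z_k)$ is invertible by (2.4). For (c), put $\Delta=Z-N=e_1e_{n_t}^T$. By (2.1),

$$
\widetilde{\mathbf K}_{\rm per}-\mathbf K_{\rm init}
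=\begin{pmatrix}-\Delta\otimes F&-\theta\,\Delta^T\otimes G\\ \theta\,\Delta\otimes H&-\Delta^T\otimes F^T\end{pmatrix}.
$$

This matrix annihilates every vector $\binom YP$ with $y_{n_t}=p_0=0$. $\square$

### 3.3. Comparison with the previous proof

In [1], equations (3.7)–(3.15), invertibility of $\mathbf K_{\rm init}$ is proved by testing each time step with averaged states and adjoints, expanding two bilinear identities, and telescoping two sums. The cancellation found by that computation is the identity $WL=LW$ in (2.3). Once it is written in this way, it applies to periodic matrices and to individual Fourier blocks as well. For this reason the second saddle point argument, in [1], Appendix A, is no longer needed. The proof of Theorem 3.2(c) is essentially that of [1] and is included for completeness.

## 4. Extensions

Lemma 2.3 describes the null space even if $L(S)$ is singular. This allows us to replace (2.2) by an exact condition, which is the Hautus test [9] at the roots of unity.

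**Theorem 4.1.** *Let (1.1) hold. Each of $\mathbf K_{\rm per}$ and $\widetilde{\mathbf K}_{\rm per}$ is invertible if and only if*

$$
\operatorname{rank}\begin{pmatrix}L(z_k)&B\end{pmatrix}
=\operatorname{rank}\begin{pmatrix}L(z_k)^*&Q\end{pmatrix}=n_y,\qquad k=1,\dots,n_t.\tag{4.1}
$$

*Proof.* The $k$-th block is $\mathbf K(z_k,x)$, where $x=\overline d_{\theta,k}$ or $x=r(z_k)=z_k\overline d_{\theta,k}$, respectively.

If $d_{\theta,k}\ne0$, then $x\neq0$. By Lemma 2.3 and $\ker G=\ker B^T$, the null space of the block consists exactly of the pairs $(y,p)$ with

$$
L(z_k)y=0,\qquad Qy=0,\qquad L(z_k)^*p=0,\qquad B^Tp=0.
$$

It is trivial if and only if (4.1) holds for this $k$.

If $d_{\theta,k}=0$, then $z_k\ne1$ and $L(z_k)=(1-z_k)M$ is invertible. In this case (4.1) holds for this $k$, and the block is invertible by Lemma 2.3. $\square$

**Remark 4.2.** The first numerical example of [1] has Neumann boundary conditions. Its matrix $A$ is singular, so (2.2) fails. Since $B=-I_y$ and $Q=I_y$ in that example, Theorem 4.1 shows that the preconditioner is nevertheless invertible for every $\theta$ and $n_t$.

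## 5. Conclusions

We have reproved the diagonalization, the discrete well-posedness results and the eigenvalue count of [1] under their original hypotheses. The diagonalization follows from $VZ=\Omega V$. All invertibility statements follow from the single identity (2.3) together with invertibility of the discretized state equation. The same identity characterizes when the periodic matrices are invertible. We have not addressed the location of the remaining eigenvalues of the preconditioned matrix, of which there are at most $2n_y$.
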